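# Beyond Covariance Shrinkage: A Non-Gaussian Reed–Mallett–Brennan Law for High-Dimensional Signal Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a known signal in interference of the form $R^{1/2}w$, where $w$ has i.i.d. coordinates and the $p\times p$ covariance $R$ must be learned from $n$ training vectors, with $p/n\to\gamma\ne1$. Robinson, Malinas and Hero identified the best adaptive matched filter based on eigenvalue shrinkage in this model. For uniformly random population eigenvectors, we construct a nonlinear detector of cubic complexity that strictly outperforms this filter for every non-Gaussian law with finite Fisher information, and we compute its limiting power. For $\gamma<1$ and any population spectrum, its signal-to-interference ratio is at least
$$\frac{1-\gamma}{1-\gamma/2}\,J_\sigma,\qquad\text{where }\sigma^2J_\sigma=\frac\gamma2,$$
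times that of the linear matched filter that knows $R$. Here $J_\sigma$ is the Fisher information of a coordinate of $w$ plus Gaussian noise of variance $\sigma^2$. For even, smooth, strongly log-concave laws, we prove that no detector can guarantee a larger factor. For binary coordinates, the same method estimates $R$ to arbitrary accuracy at every $\gamma<1$.

## I. Introduction

This paper asks how well a known signal can be detected in high-dimensional non-Gaussian interference whose covariance is unknown. We are given a unit vector $\mu\in\mathbb R^p$, training vectors $x_j=R^{1/2}w_j$ for $j\le n$, and a test vector $y$. We must decide between
$$\begin{cases}\mathcal H_0^n:& y=R^{1/2}w_{n+1}\\ \mathcal H_1^n:& y=a\mu+R^{1/2}w_{n+1},\qquad(a\neq0)\end{cases}$$
where the coordinates of the $w_j$ are i.i.d. We say that a statistic has signal-to-interference ratio (SIR) $s$ if it converges in law to $N(0,1)$ under $\mathcal H_0^n$ and to $N(a\sqrt s,1)$ under $\mathcal H_1^n$.

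If $R$ is known, the linear matched filter has SIR $\mu'R^{-1}\mu$. The adaptive matched filter (AMF) [3] substitutes the sample covariance $S_n$ for $R$. By the law of Reed, Mallett and Brennan [2], this multiplies the SIR by $1-\gamma$ when $p/n\to\gamma<1$.

The loss can be reduced by modifying the eigenvalues of $S_n$, following Stein [4]. Robinson, Malinas and Hero [1] showed that the Ledoit–Péché shrinkage function [5], which Ledoit and Wolf [6] estimate, gives the best such filter. Later work optimizes spectral shrinkage for Hotelling's test [7] and for regression with a deterministic signal [8], [9]. A minimax bound over all beamformers is known for Gaussian data in fixed dimension [10].

The limiting SIR in [1] is the same for all coordinate laws, so the filter gains nothing from non-Gaussianity. A receiver that knows $R$ does gain: it can whiten, apply a coordinatewise nonlinearity, and multiply its SIR by the Fisher information $J\ge1$ of a coordinate [11]. It is not evident how much of this gain survives with $n$ proportional to $p$. Indeed, for an unrestricted mixing matrix there is evidence that efficient source separation requires on the order of $p^2$ samples [12].

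We determine how much survives in the worst case over population spectra. The starting point is a feature of the model in [1] that shrinkage does not use: $R^{-1/2}$ is symmetric. Let $X=R^{1/2}W$ collect all the observations under $\mathcal H_0^n$. Then $W$ lies in the observable linear space
$$\mathcal T=\{CX:\ C=C'\},\tag{1}$$
whose dimension is only about $p^2/2$ when $p<n$. Our detector alternates between projecting onto $\mathcal T$ and denoising entries. We compute its exact SIR, bound that SIR below uniformly in the spectrum, and prove a matching upper bound for all tests.

Several ideas come from earlier work. Entrywise transformations improve spectral methods for spiked Wigner matrices [13]. The equation $\sigma^2J_\sigma=\gamma$ governs optimal M-estimation in regression [14], [15]. Our iteration has the form of orthogonal or vector approximate message passing [16], [17]. Those analyses do not apply here, because $\mathcal T$ is built from the unknown $W$ itself. We instead use graph matrices [18] and a diagram expansion in the spirit of [19]. This extends the Gaussian equivalence of [20] to alternating matrix and entrywise operations. One step of the converse follows the logic of optimality proofs for first-order methods [21].

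## II. Assumptions and Main Result

We assume the following, and usually omit the index $n$.

- **(H1)** The coordinates of the $w_j$ are i.i.d. copies of a real variable $w$ with mean zero, variance one and a finite exponential moment.
- **(H2)** $R$ is independent of the $w_j$, and its law is invariant under orthogonal conjugation. We write $A=R^{1/2}$ for its positive-definite square root and $B=A^{-1}$.
- **(H3)** $p/n\to\gamma\in(0,1)\cup(1,\infty)$.
- **(H4)** The spectral distribution of $R$ converges in probability to a nonrandom $H$ that is not a point mass.
- **(H5)** The eigenvalues of $R$ lie in a fixed interval $[\underline T,\overline T]\subset(0,\infty)$.
- **(H6)** $\mu$ is uniform on the unit sphere and independent of everything else.

The main change from [1] is (H2). It treats the eigenvectors of $R$ in the way that (H6) treats the signal. Probabilities below average over all the randomness. Detectors may depend on $\gamma$, $H$ and the law of $w$.

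Let $F$ be the limiting spectral distribution of $S_n$. Let $\underline F$ be that of the $n\times n$ Gram matrix with the same nonzero eigenvalues, and set
$$m(z)=\int\frac{d\underline F(\lambda)}{\lambda+z},\qquad\theta(z)=z\,m(z).$$
If $(\lambda_i,u_i)$ are the eigenpairs of $S_n$ and $q$ is continuous, then by [5, Theorems 1.2 and 1.3] the measure with mass $p^{-1}u_i'q(R)u_i$ at $\lambda_i$ converges weakly to a measure $\bar q\,dF$. It satisfies
$$\int\frac{z\,\bar q(\lambda)}{\lambda+z}\,dF(\lambda)=\int\frac{q(\tau)}{1+m(z)\tau}\,dH(\tau),\qquad z>0.\tag{2}$$
Moreover, $\bar q(\lambda)$ is the mean of $q$ under an explicit probability measure with positive density relative to $H$.

We write $\delta=\bar q$ for $q(\tau)=\tau$, and $\beta=\bar q$ for $q(\tau)=\tau^{-1/2}$. The function $\delta$ is the Ledoit–Péché shrinkage function, which we extend to be continuous, bounded and bounded away from zero. Put
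$$s_0=\int\frac{dH}{\tau},\qquad s_{\rm LW}=\int\frac{dF}{\delta},\qquad c=\int\lambda\beta(\lambda)^2\,dF.$$
Here $s_0$ is the SIR of the linear filter that knows $R$, and $s_{\rm LW}$ is the largest SIR of a shrinkage AMF [1, Proposition 4]. For $q(\tau)=1/\tau$ we have $\int\lambda\bar q\,dF=\lim p^{-1}\operatorname{tr}R^{-1}S_n=1$. So $0<c<1$, by Jensen's inequality and (H4).

With $g$ an independent standard normal variable, define
$$\hat w_r(x)=\mathbb E[w\mid rw+\sqrt r g=x],\qquad \operatorname{mmse}(r)=\mathbb E\big(w-\hat w_r(rw+\sqrt rg)\big)^2,$$
$$t(r)=\frac1{\operatorname{mmse}(r)}-1-r.$$
Let $J_\sigma$ be the Fisher information of $w+\sigma g$. When $w$ has an absolutely continuous density $f$, put $\ell=-f'/f$ and $J=\mathbb E\,\ell(w)^2$.

Finally, let $N=n+1$, $X=[x_1,\dots,x_n,y]$ and $S=XX'/N$. Let $\Pi$ be the orthogonal projection onto the space (1), and let $\Pi^\perp=I-\Pi$. The ratio $\dim\mathcal T/(pN)$ tends to
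$$\rho=\begin{cases}\gamma/2,&\gamma<1,\\ 1-1/(2\gamma),&\gamma>1.\end{cases}$$

**Definition 1.** Start from $Y_0=\beta(S)X/(1-c)$ and $r_0=c/(1-c)$, and iterate
$$U_j=\frac{\hat w_{r_j}(Y_j)}{\operatorname{mmse}(r_j)}-Y_j,\qquad Y_{j+1}=Y_0+\frac{(\Pi-\rho)U_j}{\rho},\qquad r_{j+1}=r_0+\frac{1-\rho}{\rho}\,t(r_j),\tag{3}$$
where $\hat w_r$ acts entrywise. The *nonlinear adaptive matched filter* is
$$T=\frac{\sqrt p\,\mu'\xi}{|\xi|},\qquad \xi=\delta(S_n)^{-1}y-\beta(S)\,(\Pi^\perp U_j)\,e_N .$$
A *version* of it stops at a fixed $j$, approximates $\beta$ by a continuous function, and approximates the entrywise maps by Lipschitz functions.

A version requires two singular value decompositions and a fixed number of matrix products. The first term of $\xi$ gives the optimal shrinkage AMF. We will see that $r_j$ increases to a limit $r_\infty$, which is finite if $J<\infty$. In that case define
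$$s_{\rm NL}=s_{\rm LW}+t(r_\infty)\int\theta\beta^2\,dF .$$
For $\gamma<1$, let $\sigma$ be the largest solution of $\sigma^2J_\sigma=\gamma/2$, and put
$$\eta=\frac{1-\gamma}{1-\gamma/2}\,J_\sigma .$$

Our main result follows. In it, $\Phi$ is the standard normal distribution function.

**Theorem 1.** *Suppose (H1)–(H6) hold and $J<\infty$.*

*(i) (False-alarm and detection rates) There are versions of $T$ whose SIR is arbitrarily close to $s_{\rm NL}$. Moreover, $s_{\rm NL}>s_{\rm LW}$ unless $w$ is Gaussian.*

*(ii) (Uniform guarantee) If $\gamma<1$, then $s_{\rm NL}\ge\eta\,s_0$ for every $H$.*

*(iii) (Optimality) Suppose $\gamma<1$, $f$ is even, and $c_1\le\ell'\le c_2$ for positive constants $c_1,c_2$. For all $a,\epsilon>0$ and $\alpha\in(0,1)$, there is a sequence $R$ satisfying (H2), (H4) and (H5) with the following property. Every sequence of tests with limiting false-alarm probability at most $\alpha$ has detection probability $P_D$ satisfying*
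$$\limsup_n P_D\le\Phi\Big(\Phi^{-1}(\alpha)+a\sqrt{(\eta+\epsilon)s_0}\Big).$$

The iteration also has a consequence for covariance estimation, for which no density is needed.

**Theorem 2.** *Suppose (H1)–(H5) hold, $\gamma<1$, and $r\operatorname{mmse}(r)<1-\gamma/2$ for all $r>0$. For each $\epsilon>0$ there is an estimator $\hat R$ of cubic complexity such that $p^{-1}\|\hat R-R\|_{\rm Fro}^2<\epsilon$ with probability tending to one. If $w=\pm1$, the hypothesis holds for every $\gamma<1$.*

*Remark 1.* For Gaussian $w$, $\eta=1-\gamma$. Since $s_{\rm LW}$ does not depend on the law of $w$, part (iii) shows that shrinkage can never guarantee more than $1-\gamma$. By contrast, $\eta$ can be arbitrarily large. If $w=\pm\sqrt{1-\varepsilon^2}+\varepsilon g$, then
$$\eta\ge\frac{(1-\gamma)^2}{(2-\gamma)\,\varepsilon^2}.\tag{4}$$
For $n=2p$ and $\varepsilon^2=0.01$, this is more than 15 dB above the Reed–Mallett–Brennan factor.

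*Remark 2.* Part (iii) places no restriction on the form or running time of the tests. It establishes optimality in the worst case over $H$, and we do not claim that $s_{\rm NL}$ is optimal for each $H$. The symmetry of $R^{1/2}$ is essential to the method. We do not treat complex data or adaptation to an unknown $H$ or coordinate law.

## III. Proofs

Unless stated otherwise we work under $\mathcal H_0^n$, so that $X=AW$ with $W$ of size $p\times N$. For $p\times N$ matrices we write $\langle Y,Z\rangle=\operatorname{tr}(YZ')/(pN)$ and $|Y|^2=\langle Y,Y\rangle$. The spectral norm is $\|\cdot\|$, and "w.h.p." means with probability tending to one. By [22], the $\min(p,N)$ singular values of $W/\sqrt N$ lie w.h.p. in a fixed compact subset of $(0,\infty)$.

Our first goal is a calculus for iterations that mix matrix products with entrywise functions. Let $G^1,G^2,\dots$ be independent $p\times N$ standard Gaussian matrices, and put $\omega_{ij}=(W_{ij},G^1_{ij},G^2_{ij},\dots)$. By (H1), $L^2(\omega_{11})$ has an orthonormal basis $1,h_1,h_2,\dots$ made of products of univariate orthogonal polynomials.

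A *diagram* $\Gamma$ is a finite simple bipartite graph with row vertices and column vertices, an ordered pair of distinct roots, and a basis function $h_e\ne1$ on each edge. If $\Gamma$ has $v$ non-root vertices, define
$$M_\Gamma(i,j)=N^{-(v+1)/2}\sum\prod_e h_e(\omega_e),\qquad Z_\Gamma=\sqrt N M_\Gamma .$$
The sum is over injective labelings of the row vertices by rows and of the column vertices by columns that send the roots to $i$ and $j$.

Transposition exchanges the roots. *Parallel composition*, written $\parallel$, identifies corresponding roots. *Series composition* identifies the second root of one diagram with the first root of the next. We use the following recursively defined diagrams.

- A *prime* is a single edge from a row root to a column root, or a parallel composition of at least two parts, all of which are chains except possibly for one single edge.
- A *word* is a series composition in which primes and transposed primes alternate.
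- A *chain* is a word of length at least three from a row root to a column root.

Three properties follow by induction. Every vertex lies on a simple path between the roots. No non-root vertex separates the roots of a prime. A chain has no edge between its roots and stays connected when they are deleted.

For primes and chains, put $\langle\Gamma,\Gamma_1\rangle=\lim\mathbb E\,Z_\Gamma(1,1)Z_{\Gamma_1}(1,1)$. This is positive for isomorphic diagrams and zero otherwise. For a matrix $M$ of any shape, let $\|M\|_q=(N^{-1}\mathbb E\operatorname{tr}(MM')^{q/2})^{1/q}$. The next bound is standard for graph matrices [18], and the short counting argument follows [23].

**Lemma 1.** *For each word $\Gamma$ and each $q$, the norm $\|M_\Gamma\|_q$ and the $L^q$ norms of the entries of $Z_\Gamma$ are bounded.*

*Proof.* Expand an even moment as a sum over labeled copies of $\Gamma$. A term vanishes unless every labeled edge occurs in at least two copies. For an entry of $Z_\Gamma$, every non-root label then occurs at least twice, which gives the bound.

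For $\mathbb E\operatorname{tr}(M_\Gamma M_\Gamma')^q$, order the $2q$ copies along the trace. Call a vertex of a copy *old* if it is the entry root or its label occurs in an earlier copy. Call it *continuing* if it is the exit root or its label occurs in a later copy. Every edge has two old ends or two continuing ends. Hence every vertex is old or continuing, and some vertex on a path between the roots is both.

So each copy contains at most $v+1$ first or last occurrences of labels, apart from the two due to the initial root. There are therefore at most $q(v+1)+1$ distinct labels, and the expected trace is $O(N)$. ∎

The two kinds of multiplication act on diagrams in complementary ways. Below, the empty parallel composition has $Z$ equal to the all-ones matrix, and the empty word has $M=I$.

**Lemma 2.** *(i) Let $\chi$ be a chain, and let $\Gamma$ be the parallel composition of chains $\chi_1,\dots,\chi_k$ and at most one edge. Then, entrywise in every $L^q$,*
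$$Z_\chi\circ Z_\Gamma=Z_{\chi\parallel\Gamma}+\sum_{i}\langle\chi,\chi_i\rangle Z_{\Gamma\setminus\chi_i}+o(1).$$

*(ii) Let $\pi\nu_1\cdots\nu_k$ be a word with letters $\pi,\nu_1,\dots,\nu_k$, and put $\nu=\nu_1\cdots\nu_k$. Then, in every norm $\|\cdot\|_q$,*
$$M_\pi M_\nu=M_{\pi\nu}+[\pi,\nu_1]\,M_{\nu_2\cdots\nu_k}+o(1).$$
*Here $[\pi,\nu_1]$ is the inner product of the two underlying primes, multiplied by $\gamma$ if their shared vertex is a row vertex.*

*Proof.* By Lemma 1 and Hölder's inequality, it suffices to take $q=2$. Split each product according to which further vertices of the two diagrams receive equal labels, and say that $s$ pairs are *merged*. On each doubled edge, expand the product of the two basis functions in the basis, and delete the edge in the constant term. Let $\Omega$ be the set of non-root vertices that become isolated.

An isolated vertex contributes $O(N)$ to the sum. By orthogonality, each other non-root vertex contributes $O(\sqrt N)$ to its $L^2$ norm. Relative to the term with $s=0$, each term therefore has size $O(N^{(|\Omega|-s)/2})$.

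(i) Only merged vertices can become isolated, so a term survives only if all of them do. In that case every non-root neighbor of a merged vertex is merged. By connectivity, either $s=0$ or $\chi$ is mapped isomorphically onto some $\chi_i$. Summing over these isomorphisms and over the isolated labels gives $\langle\chi,\chi_i\rangle+o(1)$.

(ii) Let $x$ be the shared vertex, which may also become isolated. First consider entries at which the two outer roots are distinct.

If $x\notin\Omega$, a term survives only if all merged vertices lie in $\Omega$. Every vertex of $\pi$ other than $x$ is joined to the outer root by a path avoiding $x$. Following this path shows that $s=0$, which gives $M_{\pi\nu}$.

If $x\in\Omega$, every path from $x$ to an outer root leaves $\Omega$ at a merged vertex. So $|\Omega|\le s$, and equality requires a unique merged vertex $z\notin\Omega$, lying on all these paths. Since $\pi$ is prime, $z$ is the outer root of $\pi$. In $\nu$, the vertex $z$ separates the roots. All vertices reachable from $x$ without passing through $z$ lie in $\Omega$. Thus the merging is an isomorphism of $\pi$ with the part of $\nu$ between $x$ and $z$. That part has no separating vertex, so it is $\nu_1$. Summation gives the second term.

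On the diagonal, the entries have size $O(N^{(|\Omega|-s-1)/2})$. They are negligible in $\|\cdot\|_2$ unless $|\Omega|=s+1$. This forces an isomorphism of $\pi$ with all of $\nu$, and gives $[\pi,\nu_1]I$ when $k=1$. ∎

Let $\mathsf H$ be the Hilbert space spanned by the primes and chains, and extend $Z$ linearly to finite combinations. Lemma 2(i) is the recursion for Wick products of Gaussian variables. Up to $o(1)$, the entries of a parallel composition are therefore the function on its direct edge times the Wick product of its chains.

This identifies $\mathsf H$ with the centered $L^2$ functions of $\omega=(w,g^1,g^2,\dots)$ and of an independent Gaussian family indexed by the chains. We obtain an orthogonal decomposition
$$\mathsf H=\mathbb Rw\oplus\mathsf G\oplus\mathsf N .$$
Here $\mathsf G$ is the closed span of the chains and the $g^i$, which is a Gaussian space independent of $w$. The space $\mathsf N$ is the closed span of the remaining primes.

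**Definition 2.** A sequence $Y$ of $p\times N$ matrices *has limit* $\mathsf y\in\mathsf H$ if $|Y-Z_{\mathsf x}|\to|\mathsf y-\mathsf x|$ in probability for every finite combination $\mathsf x$. A sequence $K$ of matrices of any shape is a *multiplier* if $\|K\|$ is w.h.p. bounded and, for all $q$ and $\epsilon$, some polynomial $\tilde K$ in $W/\sqrt N$, the $G^i/\sqrt N$ and their transposes satisfies $N^{-1}\operatorname{tr}[(K-\tilde K)(K-\tilde K)']^{q}<\epsilon$ w.h.p.

Multipliers are closed under sums, products and continuous functions of symmetric multipliers. By (H2), we may realize the eigenvectors of $R$ as those of $\sum_{i\le i_0}G^iG^{i\prime}/N$, with $i_0>\gamma$ and with the eigenvalues in matching order. This Wishart matrix has an atomless limiting spectrum. Approximating the quantile map by polynomials shows that $A$ and $B$ are multipliers.

**Proposition 1.** *Inner products of sequences with limits converge in probability to the inner products of the limits. In addition:*

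*(i) If $Y^1,\dots,Y^k$ have limits $\mathsf y^1,\dots,\mathsf y^k$, and $\psi$ is Lipschitz with $\mathbb E\psi(\mathsf y^1,\dots,\mathsf y^k)=0$, then $\psi(Y^1,\dots,Y^k)$ has limit $\psi(\mathsf y^1,\dots,\mathsf y^k)$. Also, $\psi(W)$ has limit $\psi(w)$ for every centered $\psi\in L^2(w)$.*

*(ii) For multipliers $K_1,K_2$, the maps $Y\mapsto K_1YK_2$ and $Y\mapsto K_1Y'K_2$ induce bounded operators on $\mathsf H$. They send an element $z$ of the closed span of the primes into $\mathbb Rz+\mathbb Rw+\mathsf G$.*

*(iii) Inner products of the images in (ii) may be computed by replacing $w$ and any finite orthonormal family in $\mathsf N$ by further independent standard Gaussian matrices.*

*(iv) If $Y^1$ and $Y^2$ have limits and are equivariant under permutations of the columns of $\omega$, then $p^{-1}(Y^1e_N)'(Y^2e_N)\to\langle\mathsf y^1,\mathsf y^2\rangle$ in probability.*

*Proof.* By Lemma 1, $\|M_\Gamma\|=O_P(N^{1/4})$, so the average entry of $Z_\Gamma$ tends to zero. Together with Lemma 2(i), this shows that all empirical moments of the entries of $\omega$ and of the $Z_\chi$ converge. The limiting law is determined by its moments. Hence entry averages of continuous functions of polynomial growth converge, which gives the first assertion.

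For finite combinations $\mathsf y^i$, approximate $\psi(\mathsf y^1,\dots,\mathsf y^k)$ in $L^2$ by a polynomial in $\omega$ and the chains, and apply this convergence to the squared error. The Lipschitz property extends the conclusion to all limits. For $\psi(W)$, use the law of large numbers instead. This proves (i).

By Lemma 2(ii), a polynomial in prime matrices is, up to $o(1)$, a combination of words in those primes. Conversely, each word is such a polynomial up to $o(1)$. The coefficients depend only on $\gamma$ and the inner products of the primes, and nonempty square words have zero diagonal. This proves (ii) and (iii) for polynomial multipliers and finite combinations. To pass to the limit, first approximate $Y$, using the bounds on $\|K_1\|$ and $\|K_2\|$. Then approximate $K_1$ and $K_2$, using Lemma 1 and Hölder's inequality.

For finite combinations, the same expansion shows that the diagonal of $Y^{1\prime}Y^2/p$ is constant up to a vanishing mean square error. Approximation and exchangeability of the columns give (iv). ∎

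The same Hölder estimate defines $\beta(S)$ on $\mathsf H$ as a strong limit of continuous approximations. With $\underline S=X'X/N$, we have
$$\Pi^\perp Y=\int_0^\infty e^{-uS}\big(SY-XY'X/N\big)e^{-u\underline S}\,du .$$
To verify this, use the singular bases of $X$, with singular values $s_k$ padded by zeros. Elements of $\mathcal T$ have entries $C_{kl}s_l$, and both sides have entries
$$(\Pi^\perp Y)_{kl}=\frac{s_k(s_kY_{kl}-s_lY_{lk})}{s_k^2+s_l^2}.\tag{5}$$
One of $S$ and $\underline S$ is w.h.p. bounded below. The integral is thus a uniform limit of finite sums, and $\Pi$ acts on $\mathsf H$.

Next we record the effect of the entrywise step.

**Lemma 3.** *Let $\mathsf y=rw+g$ with $g\in\mathsf G$ and $|g|^2=r>0$, and put $\mathsf u=\hat w_r(\mathsf y)/\operatorname{mmse}(r)-\mathsf y$.*

*(i) We have $\mathsf u=t(r)w+z$, where $z\in\mathsf N$ and $|z|^2=t(r)$.*

*(ii) If $J<\infty$, then $\ell(w)=w-z+z^\circ$, where $z^\circ\in\mathsf N$ is orthogonal to $z$. In particular $t(r)\le J-1$. Also, with $\sigma=r^{-1/2}$,*
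$$|\mathbb E[\ell(w)\mid\mathsf y]|^2=J_\sigma=r-r^2\operatorname{mmse}(r).$$

*(iii) The function $t$ is continuous and nondecreasing, and it is positive unless $w$ is Gaussian. If $\ell'\ge c_1>0$, then $r\operatorname{mmse}(r)$ is strictly increasing.*

*Proof.* Since $\hat w_r'(\mathsf y)=\operatorname{Var}(w\mid\mathsf y)$, Gaussian integration by parts gives $\langle\mathsf u,g\rangle=0$. Hence $\mathsf u\perp\mathsf G$. Next,
$$\langle\hat w_r,w\rangle=|\hat w_r|^2=1-\operatorname{mmse}(r),\qquad\langle\hat w_r,\mathsf y\rangle=r.$$
These give $\langle\mathsf u,w\rangle=t$ and $|\mathsf u|^2=t+t^2$, which proves (i).

If $f_r$ is the density of $\mathsf y$, then $\mathbb E[\ell(w)\mid\mathsf y]$ and $\mathbb E[g\mid\mathsf y]$ both equal $-rf_r'(\mathsf y)/f_r(\mathsf y)$. This gives the formula for $J_\sigma$, and also $\langle\ell(w),\mathsf u\rangle=\langle g,\mathsf u\rangle=0$. Since $\langle\ell(w),w\rangle=1$, we get $\langle\ell(w),z\rangle=-t$. This proves (ii).

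For (iii), use $\operatorname{mmse}'(r)=-\mathbb E[\operatorname{Var}(w\mid\mathsf y)^2]$ from [24]. By Jensen's inequality, $t'\ge0$. We have $t(r)=0$ exactly when $\hat w_r$ is linear, which forces $\mathsf y$, and hence $w$, to be Gaussian. If $\ell'\ge c_1$, then $\operatorname{Var}(w\mid\mathsf y)\le1/(r+c_1)$, so $(r\operatorname{mmse}(r))'>0$. ∎

By the definition of $t$,
$$r\ge\frac{1-\rho}\rho\,(1+t(r))\iff r\operatorname{mmse}(r)\ge1-\rho,\tag{6}$$
and likewise with equalities. Let $r_*(\rho)$ be the smallest $r$ giving equality. By Lemma 3(ii), $\sigma=r_*^{-1/2}$ is the largest solution of $\sigma^2J_\sigma=\rho$, and
$$1+t(r_*)=J_\sigma/(1-\rho).\tag{7}$$

We can now analyze the detector.

**Proposition 2.** *Run (3) in $\mathsf H$, and call the iterates $\mathsf y_j$ and $\mathsf u_j$. Then $\mathsf y_j=r_jw+g_j$, where $g_j\in\mathsf G$ and $|g_j|^2=r_j$. If $J<\infty$, there are versions of $T$ with SIR arbitrarily close to $s_{\rm LW}+t(r_j)\int\theta\beta^2dF$.*

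*Proof.* The limit of $\beta(S)X$ lies in $\mathbb Rw\oplus\mathsf G$. Its squared norm and its inner product with $w$ both equal $c$, because $WX'/N=BS$. This proves the claim for $j=0$.

Suppose it holds for $j$, and write $\mathsf u_j=tw+z$ as in Lemma 3. Since $W=BX\in\mathcal T$, we have $\Pi w=w$. By Proposition 1(iii), $z$ may be treated as an independent Gaussian matrix. Hence $\langle\Pi z,z\rangle=\rho t$, and $\Pi z$ is orthogonal to $w$ and to $\mathsf y_0$. By Proposition 1(ii),
$$(\Pi-\rho)z\in\mathsf G,\qquad|(\Pi-\rho)z|^2=\rho(1-\rho)|z|^2 .\tag{8}$$
Substituting in (3) proves the claim for $j+1$.

Each step of (3) can be approximated in $\mathsf H$ by a Lipschitz map. Choosing the approximations from the last step backward, we obtain versions whose iterates have limits arbitrarily close to $\mathsf y_j$ and $\mathsf u_j$.

Put $\varphi=-\beta(S)\Pi^\perp\mathsf u_j=-\beta(S)\Pi^\perp z$. For a Gaussian matrix $Y$ and $k\ne l$, the entry (5) has variance $s_k^2/(s_k^2+s_l^2)$, and the same covariance with $Y_{kl}$. Its average over $l$ tends to $\theta(\lambda_k)$. Lemma 3(ii) and Proposition 1(iii) therefore give
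$$|\varphi|^2=\langle\varphi,B\ell(w)\rangle=t\int\theta\beta^2dF.\tag{9}$$
They also show that $\varphi$ is orthogonal to the limit of $h(S)X$ for every continuous $h$.

Now consider $\xi_0=\delta(S_n)^{-1}y$. Since $w_N$ is independent of $(S_n,A)$, the law of large numbers for bilinear forms gives
$$p^{-1}|\xi_0|^2\to s_{\rm LW},\qquad p^{-1}\xi_0'B\ell(w_N)\to s_{\rm LW}.$$
For $\zeta>0$, the Sherman–Morrison formula expresses $(nS_n/N+\zeta)^{-1}y$ as $(S+\zeta)^{-1}y$ times a scalar that converges in probability to a constant. The functions $1/(\lambda+\zeta)$ span a dense subspace of the continuous functions on a compact interval. So $\xi_0$ is approximated by last columns of matrices $h(S)X$.

Combining this with (9) and Proposition 1(iv), we see that $p^{-1}|\xi|^2$ and $p^{-1}\xi'B\ell(w_N)$ converge to constants $v_1$ and $v_2$. Both can be made arbitrarily close to the stated SIR.

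By (H6), $|B\mu|^2\to s_0$ and $\max_i|(B\mu)_i|\to0$ in probability. Local asymptotic normality for location families with finite Fisher information [25] shows that, given $(A,\mu)$, the log-likelihood ratio of $\mathcal H_1^n$ to $\mathcal H_0^n$ is
$$a\,\mu'B\ell(w_N)-a^2Js_0/2+o_P(1).$$
Under $\mathcal H_0^n$, $\mu$ is uniform and independent of $\xi$ and $B\ell(w_N)$. Hence $T$ and the log-likelihood ratio are asymptotically jointly normal, with covariance $av_2/\sqrt{v_1}$. By Le Cam's third lemma, $T$ has SIR $v_2^2/v_1$. ∎

The dependence on $H$ is removed by two inequalities.

**Lemma 4.** *(i) We have $c\ge1-\rho$. (ii) If $\gamma<1$, then $\int\theta\beta^2dF\ge(1-\gamma)s_0$.*

*Proof.* (i) Let $\kappa=\bar q$ for $q(\tau)=\tau^{1/2}$, so that $\kappa\beta\ge1$ by Cauchy–Schwarz. For $h\in C^1$ with $h(0)=0$,
$$\int\beta h\,dF=\int\kappa(\lambda)\int\frac{h(\lambda)-h(x)}{\lambda-x}\,d\underline F(x)\,dF(\lambda).\tag{10}$$
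For $h(\lambda)=\lambda/(\lambda+z)$, both sides equal $\int\tau^{1/2}m(z)/(1+m(z)\tau)\,dH$ by (2). The general case follows by density in $C^1$.

Define the nondecreasing function $\psi\ge0$ by
$$\psi(\lambda)^2=\int\frac{\sqrt\lambda}{\sqrt\lambda+\sqrt x}\,d\underline F(x).$$
Symmetrizing in $\lambda$ and $x$ gives $\int\psi^2dF=1-\rho$. Take $h(\lambda)=\sqrt\lambda\,\psi(\lambda)$ in (10). This is allowed because zero is isolated in the union of the two supports. By monotonicity of $\psi$, the difference quotient is nonnegative, and for $\lambda>0$ it is at least $\psi(\lambda)/(\sqrt\lambda+\sqrt x)$. Adding the two sides of (10),
$$2\int\beta h\,dF\ge\int_{\lambda>0}\Big(\beta\sqrt\lambda\,\psi+\frac{\psi^3}{\beta\sqrt\lambda}\Big)dF\ge2(1-\rho).$$
By Cauchy–Schwarz, $\int\beta h\,dF\le\sqrt{c(1-\rho)}$, and (i) follows.

(ii) Since $\underline F$ has an atom at zero, $m(z)^{-1/2}$ increases from $0$ to $\infty$. Define
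$$E(\lambda)=\frac2\pi\int_0^\infty\frac{z\,m(z)}{\lambda+z}\,d\big(m(z)^{-1/2}\big)=\frac2\pi\int_0^\infty\frac{\lambda\sqrt{m(z)}}{(\lambda+z)^2}\,dz,$$
where the second form comes from integration by parts. The first form and (2) give
$$\int E\beta\,dF=\int\tau^{-1/2}\,\frac2\pi\int_0^\infty\frac{du}{u^2+\tau}\,dH(\tau)=s_0 .$$
The second form and Cauchy–Schwarz give
$$E(\lambda)^2\le\frac2\pi\int_0^\infty\frac{\lambda z^{-1/2}dz}{(\lambda+z)^2}\cdot\frac2\pi\int_0^\infty\frac{\lambda z^{1/2}m(z)\,dz}{(\lambda+z)^2}=\int\frac{d\underline F(x)}{(\sqrt\lambda+\sqrt x)^2}\le\frac{\theta(\lambda)}\lambda .$$
Therefore $s_0^2\le\int\theta\beta^2dF\int\lambda^{-1}dF$. Dividing (2) by $z$ with $q=1$ and letting $z\to0$ gives $\int\lambda^{-1}dF=s_0/(1-\gamma)$. ∎

We turn to the converse. The hypotheses of Theorem 1(iii) are assumed in the next two results. The least favorable covariances have many widely separated eigenvalue levels, and we first solve the triangular model that they approach.

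Fix $k\ge2$. Split a Haar orthogonal matrix $V$ into column blocks $V_1,\dots,V_k$ of width $p/k+O(1)$, and put $P_b=V_bV_b'$. Let $\mathfrak n$ be the space of matrices of the form $\sum_{i<b}P_bLP_i$. The projection onto $\mathfrak nW$ is
$$\Pi_\circ Y=\sum_bP_bYQ_b,$$
where $Q_b$ projects onto the row space of $(P_1+\dots+P_{b-1})W$. Its normalized rank tends to $\rho_k=\gamma(k-1)/(2k)$.

Realizing $V$ through a Wishart matrix as before, we see that the $P_b$ are multipliers. So are the $Q_b$, because the nonzero eigenvalues of $W'(P_1+\dots+P_{b-1})W/N$ are w.h.p. bounded away from zero.

The pair $(V,\Pi_\circ^\perp W)$ determines the $Q_b$ and the affine space $W+\mathfrak nW$. Given this pair, $W$ has density proportional to $\prod f(W_{ij})$ on that affine space. Indeed, in the block Gram–Schmidt factorization $W=(I+L)\Pi_\circ^\perp W$, the Jacobian does not depend on $L\in\mathfrak n$. Put
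$$\Psi_\circ=\mathbb E[\ell(W)\mid V,\Pi_\circ^\perp W].$$

**Proposition 3.** *The sequence $\Psi_\circ$ has a limit $\psi$, and*
$$|P_k\psi|^2=s^{(k)}:=\frac1k\big(1+t(r_*(\rho_k))\big)\Big(1-\gamma+\frac\gamma k\Big).$$

*Proof.* In this proof write $\Pi,\rho,r_*$ for $\Pi_\circ,\rho_k,r_*(\rho_k)$. A *program* starts from $\Pi^\perp W$ and fresh Gaussian matrices. It applies finitely many linear combinations, applications of $\Pi$, and centered Lipschitz entrywise maps. Let $\mathsf O\subset\mathsf H$ be the closure of the limits of program outputs. The proof has three steps.

*Step 1: a good program.* For Gaussian $W$, the matrix $P_bW$ is independent of $Q_b$ given $V$. So, by Proposition 1,
$$\Pi^\perp w=(1-\rho)w+g,\qquad g\in\mathsf G,\quad|g|^2=\rho(1-\rho).$$
Equation (8) holds as before. For $\mathsf u=bw+z$ we have
$$(\Pi-\rho)\mathsf u+b\,\Pi^\perp w=b(1-\rho)w+(\Pi-\rho)z.\tag{11}$$

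Run (3) from $\mathsf y_0=\Pi^\perp w/\rho$ and $r_0=(1-\rho)/\rho$, using the left side of (11) in place of $(\Pi-\rho)\mathsf u_j$. The induction in Proposition 2 applies, and $r_j$ increases to $r_*$ by (6).

Write $\mathsf u_j=t(r_j)w+z_j$. The element $\varphi_j=\Pi^\perp(w-z_j)$ lies in $\mathsf O$. Lemma 3(ii) and Proposition 1(iii) give
$$|\varphi_j|^2=\langle\varphi_j,\ell(w)\rangle=(1-\rho)(1+t(r_j))\to J_\sigma,\qquad|P_k\varphi_j|^2\to s^{(k)},\tag{12}$$
where $\sigma=r_*^{-1/2}$ and we used (7).

*Step 2: no program is better.* Let $\mathsf U_0$ be the closed span of the fresh Gaussian variables. Define increasing sequences of spaces as follows.

- $\mathsf Y_j$ is the closure of $\mathsf U_0+\mathbb R\,\Pi^\perp w+(\Pi-\rho)\mathsf U_j$.
- $\mathsf F_j$ is the space of centered $L^2$ functions of the variables in $\mathsf Y_j$.
- $\mathsf U_{j+1}=\mathsf U_0\oplus(\mathsf F_j\cap\mathsf G^\perp)$.

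By (8) and (11), $\mathsf Y_j\subset\mathbb Rw\oplus\mathsf G$. The projection $\mathsf G_j$ of $\mathsf Y_j$ onto $\mathsf G$ is closed. An element of $\mathsf F_j$ is a function of $w$ and $\mathsf G_j$, so its projection onto $\mathsf G$ lies in $\mathsf G_j$. Hence $\mathsf F_j\subset\mathsf U_{j+1}+\mathsf Y_j$. Since $\Pi^2=\Pi$, it follows that $\Pi\mathsf F_j\subset\mathsf F_{j+1}$. The limit of every program output therefore lies in some $\mathsf F_j$.

Let $r$ be the supremum of $b^2/|g|^2$ over $bw+g\in\mathsf Y_j$ with $g\in\mathsf G$. We show by induction that $r\le r_*$. For $j=0$, we have $r=(1-\rho)/\rho\le r_*$.

Suppose the bound holds for $j$. By the Riesz representation theorem, $\mathsf Y_j$ is spanned by one variable $\mathsf y=rw+g$ with $|g|^2=r$ and by Gaussian variables independent of $(w,g)$. So no function of $\mathsf Y_j$ estimates $w$ with error below $\operatorname{mmse}(r)$.

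For $\mathsf u=bw+z\in\mathsf F_j\cap\mathsf G^\perp$, the best linear combination of $\mathsf y$ and $\mathsf u$ has error $(1+r+b^2/|z|^2)^{-1}$. Thus $b^2/|z|^2\le t(r)\le t(r_*)$. Adding an element of $\mathsf U_0$ to $z$ preserves this bound, and (8) holds for such $z$ too.

Up to closure, an element of $\mathsf Y_{j+1}$ is a sum of an element of $\mathsf U_0$, a multiple of $\Pi^\perp w$, and an element of the form (11). Their components in $\mathsf G$ are orthogonal by Proposition 1(iii). By Cauchy–Schwarz, the ratio for their sum is at most $(1+t(r_*))(1-\rho)/\rho=r_*$. This completes the induction.

Fisher information decreases when noise is added, so Lemma 3(ii) now gives
$$\langle o,\ell(w)\rangle\le|o|\sqrt{J_\sigma}\qquad\text{for all }o\in\mathsf O.\tag{13}$$

*Step 3: programs approximate the conditional expectation.* Consider the Langevin iteration
$$Y^{(0)}=\Pi^\perp W,\qquad Y^{(j+1)}=Y^{(j)}-h\,\Pi\ell(Y^{(j)})+\sqrt{2h}\,\Pi G^{(j)},$$
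with fresh Gaussian matrices $G^{(j)}$. It is a program, because evenness of $f$ makes every entry law symmetric.

For a potential on $\mathbb R^d$ with Hessian between $c_1I$ and $c_2I$, and for $h\le2/(c_1+c_2)$, the quadratic Wasserstein distance to equilibrium after $j$ steps is at most $(1-c_1h)^j$ times its initial value, plus $2(c_2/c_1)\sqrt{hd}$ [26, Theorem 1]. Apply this on $W+\mathfrak nW$. The average of $\ell(Y^{(j)})$ over $q$ independent runs differs from $\Psi_\circ$, in root mean square norm $|\cdot|$, by
$$O\big((1-c_1h)^j+\sqrt h+q^{-1/2}\big)$$
uniformly in $n$. So $\Psi_\circ$ has a limit $\psi\in\mathsf O$.

Every program output $O$ satisfies $\mathbb E\langle\ell(W)-\Psi_\circ,O\rangle=0$. These inner products are uniformly integrable, since all steps have linear growth. Hence $\psi$ is the projection of $\ell(w)$ onto $\mathsf O$. By (13), $|\psi|^2\le J_\sigma$. By (12), $|\psi-\varphi_j|^2=|\psi|^2-|\varphi_j|^2\to0$, and the proposition follows. ∎

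We now build the least favorable covariance. For large constants $M$ and $\Lambda$, put
$$D=\sum_b\Lambda^{b-k}P_b,\qquad L=\sum_{i<b}M^{b-i}V_bL_{bi}V_i',\qquad B=D+LD+DL'.\tag{14}$$
The blocks $L_{bi}$ are independent of each other and of $V$. Each has density proportional to $\exp(-p\|L_{bi}\|_{\rm Fro}^2/2)\,\vartheta(\|L_{bi}\|)^2$, where $\vartheta$ is Lipschitz, equals $1$ on $[0,3]$, and vanishes on $[4,\infty)$. The gradient $\mathsf s$ of their joint log-density satisfies $\mathbb E|\mathsf s|^2=O(p^3)$.

Below, $C$ denotes constants depending only on $k,\gamma,f$, and $C_M$ may also depend on $M$. We have
$$\|D^{-1/2}BD^{-1/2}-I\|\le C_M/\sqrt\Lambda,\qquad\|B-P_k\|\le C_M/\Lambda .$$
So for large $\Lambda$, the matrix $B$ is positive definite, and $R=B^{-2}$ satisfies (H2) and (H5).

The cutoff changes the law of the blocks by $o(1)$ in total variation. Without it, $V'BV$ is a polynomial in a Gaussian Wigner matrix and coordinate projections. Asymptotic freeness [27, Section 5.4] then gives (H4). Since $\operatorname{tr}B^2\ge\operatorname{tr}D^2$, we also have $s_0\ge1/k$.

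**Lemma 5.** *In the model (14), let $\Psi=\mathbb E[B\ell(W)\mid X,V]$. Then, for large $\Lambda$,*
$$\limsup_n\big(\mathbb E|\Psi-P_k\Psi_\circ|^2\big)^{1/2}\le C/M+C_M/\Lambda .$$

*Proof.* Put $\tilde L=DL'D^{-1}$, so that $B=(I+L+\tilde L)D$. The linear map $L\mapsto\tilde L$ on $\mathfrak n$ has norm at most $C/\Lambda$ in both the spectral and the Frobenius norm.

Denote the true values by $L_*$ and $W_*$. For $L\in\mathfrak n$, set
$$W(L)=(I+L+\tilde L)DX,\qquad W^\circ(L)=(I+L)(I+L_*)^{-1}W_* .$$
The posterior $\nu$ of $L$ given $(X,V)$ has density proportional to the prior density times
$$\det(I+L+\tilde L)^N\prod f(W(L)_{ij}).$$
Let $\nu^\circ$ have density proportional to $\prod f(W^\circ(L)_{ij})$. Under $\nu^\circ$, the matrix $W^\circ(L)$ has the conditional law that defines $\Psi_\circ$.

Give $\mathfrak n$ the Euclidean metric pulled back from the Frobenius metric by the affine map $W^\circ$. In this metric $\nu^\circ$ is $c_1$-strongly log-concave. The logarithmic Sobolev and transport inequalities [28] give, for the quadratic Wasserstein distance,
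$$\mathcal W_2(\nu,\nu^\circ)^2\le c_1^{-2}\int\Big|\nabla\log\frac{d\nu}{d\nu^\circ}\Big|^2d\nu .\tag{15}$$

On the support of $\nu$, we have $W^\circ=(I+\Delta)W$ with $W=W(L)$ and $\|\Delta\|\le C_M/\Lambda$. Every direction in $\mathfrak n$ can be written as $K(I+L)$ with $K\in\mathfrak n$. In that direction, the derivatives are as follows.

- $W^\circ$ has derivative $KW^\circ$, whose Frobenius norm is at least $\|K\|_{\rm Fro}\,s_{\min}(W)/2$.
- $W$ has derivative $(K+K_1)W$, where $\|K_1\|_{\rm Fro}\le C_M\|K\|_{\rm Fro}/\Lambda$.
- The log-determinant has derivative $\operatorname{tr}(K+K_1)=\operatorname{tr}K_1$.
- The block $L_{bi}$ has derivative $M^{i-b}K_{bi}+\sum_{i<l<b}M^{l-b}K_{bl}L_{li}$, whose Frobenius norm is at most $C\|K\|_{\rm Fro}/M$.

Since $\ell$ is Lipschitz and $\ell(0)=0$, these bounds yield
$$\Big|\nabla\log\frac{d\nu}{d\nu^\circ}\Big|\le\frac{1}{s_{\min}(W)}\Big(\frac CM|\mathsf s|+\frac{C_M}\Lambda\sqrt p\,\big(N+\|W\|^2\big)\Big).$$

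After averaging over the data, a posterior draw $(L,W(L))$ has the law of $(L_*,W_*)$, so its two components are independent. The entries of $W$ are sub-Gaussian, so $\|W\|/\sqrt N$ has bounded moments.

The same holds for $\sqrt N/s_{\min}(W)$. It is bounded outside an exponentially unlikely event by [29]. On that event, use $s_{\min}^{-2}\le\sum_id_i^{-2}$, where $d_i$ is the distance from row $i$ to the span of the other rows. Each $d_i$ dominates the norm of an isotropic log-concave vector of any fixed dimension, and so has bounded negative moments.

The expectation of (15) is therefore at most $(C/M+C_M/\Lambda)^2pN$. Finally,
$$\Psi=\int B\,\ell(W)\,d\nu,\qquad\Psi_\circ=\int\ell(W^\circ)\,d\nu^\circ .$$
The Lipschitz property of $\ell$ and the bounds on $\Delta$ and $B-P_k$ complete the proof. ∎

We are ready to prove the theorems.

*Proof of Theorem 1.* By Lemma 3, $r_j$ increases to a finite limit. Part (i) now follows from Proposition 2 and Lemma 3(iii).

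For (ii), Lemma 4(i) gives $r_0\ge(1-\rho)/\rho$. So $r_\infty$ satisfies (6), and $r_\infty\ge r_*(\gamma/2)$. The sample covariance is itself a shrinkage estimator, so $s_{\rm LW}\ge(1-\gamma)s_0$ by [1] and [2]. Lemma 4(ii) and (7) give
$$s_{\rm NL}\ge(1+t(r_*))(1-\gamma)s_0=\eta\,s_0 .$$

For (iii), $r_*$ is continuous in $\rho$ by Lemma 3(iii), so $ks^{(k)}\to\eta$. Choose $k$ with $ks^{(k)}<\eta+\epsilon$, and use the model (14).

Let $\phi\in[0,1]$ be any test, and let $P(u)$ be its rejection probability when the signal amplitude is $u$. The gradient of the log-density of $X$ given $V$ is $-\Psi$. Hence
$$P'(u)=\mathbb E\big[\phi(X+u\mu e_N',\mu)\;\mu'\Psi e_N\big].$$

By Proposition 3, Proposition 1(iv) and (H6), the variable $\mu'P_k\Psi_\circ e_N$ converges in law to $N(0,s^{(k)})$, with bounded second moments. By Lemma 5 and exchangeability of the columns, its $L^2$ distance from $\mu'\Psi e_N$ is at most $\epsilon_1+o(1)$, where $\epsilon_1=C/M+C_M/\Lambda$.

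Among variables in $[0,1]$ with a given mean, the correlation with a Gaussian variable is maximized by the indicator of an upper tail. Thus, uniformly in $u$ and $\phi$,
$$P'(u)\le\sqrt{s^{(k)}}\;\Phi'\big(\Phi^{-1}(P(u))\big)+\epsilon_1+o(1).$$
Without the error terms, the corresponding differential equation started at $\alpha$ has the solution $\Phi(\Phi^{-1}(\alpha)+u\sqrt{s^{(k)}})$. Its right side is locally Lipschitz on $(0,1)$.

Choose $M$, and then $\Lambda$, to make $\epsilon_1$ small. The comparison principle gives
$$\limsup_nP(a)\le\Phi\Big(\Phi^{-1}(\alpha)+a\sqrt{(\eta+\epsilon)/k}\Big).$$
Since $s_0\ge1/k$, part (iii) follows. ∎

*Proof of Theorem 2 and of (4).* Run (3) on the training data alone. By Lemma 4(i), a finite $r_\infty$ would satisfy (6), which the hypothesis excludes. So $r_j\to\infty$. By Proposition 2, a version $\hat W$ of $Y_j/r_j$ makes $|\hat W-W|$ arbitrarily small w.h.p.

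The matrix $\tilde B=\hat WX'(XX')^{-1}$ satisfies
$$p^{-1}\|\tilde B-B\|_{\rm Fro}^2\le|\hat W-W|^2/\lambda_{\min}(S).$$
Project $\tilde B$ onto the convex set of symmetric matrices with spectrum in $[\overline T^{-1/2},\underline T^{-1/2}]$, and let $\hat R$ be the inverse square of the result. Both operations are Lipschitz, which proves the first claim.

For a variable equal to $\pm b$ observed in Gaussian noise, clipping the observation to $[-b,b]$ has mean squared error at most half the noise variance. For $w=\pm1$, this gives $r\operatorname{mmse}(r)\le1/2<1-\gamma/2$.

For the law in Remark 1, estimate the binary part by clipping, and substitute it in the conditional mean of $w$ given that part and the observation. This gives
$$r\operatorname{mmse}(r)\le\frac{r\varepsilon^2+1/2}{1+r\varepsilon^2}.$$
Hence $r_*\varepsilon^2\ge(1-\gamma)/\gamma$. Since $\eta=\gamma(1-\gamma)r_*/(2-\gamma)$, inequality (4) follows. ∎
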